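# A Cube Law for Stabilizing Spike-Timing Dependent Plasticity with Unequal Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the periodic model of negative image formation studied by Williams, Leen and Roberts, the mean weights are linearly stable, and the predicted weight covariance is positive definite, when all eigenvalues of a drift matrix have positive real part. For identical, densely spaced synapses with alpha-function postsynaptic potentials and learning rules, this confines the ratio $\rho\ge1$ of the two time constants to $\rho<3+2\sqrt2$. We determine, up to constant factors, how much inhomogeneity is needed to lift the restriction. Every $\rho$ can be stabilized by learning rates spread over a factor $O(\rho^3)$, provided the spike times are dense enough and the period is long enough. Conversely, for long periods, every stable choice of spike times and amplitudes gives some time bin at least $c\rho^3$ times the plasticity of the median bin. For gamma kernels of integer order $n\ge2$, both bounds hold with exponent $2n-1$.

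## I. Introduction

A synapse with spike-timing dependent plasticity (STDP) acts on its target through a postsynaptic potential (PSP), and responds to the target's spikes through a learning rule. If these two functions of time are badly matched, learning can amplify the errors it ought to remove.

This matters in the electrosensory lobe of mormyrid fish, where depressive STDP builds a negative image of the input caused by the fish's own discharge [1,2]. Williams, Roberts and Leen [3] found when that image is stable in a homogeneous periodic network. For alpha functions of widths $\tau_E$ and $\tau_L$, with dense spacing and a long period, their condition is
$$3-2\sqrt2<\tau_L/\tau_E<3+2\sqrt2. \tag{1}$$
Williams, Leen and Roberts [4] then treated the weights as a random walk and showed that the same condition makes their equilibrium covariance positive definite. Their moment equations allow each synapse its own spike time and learning rule, but their explicit solutions assume homogeneity. Measured inputs to these cells are far from uniformly distributed in delay [5]. We therefore ask how far inhomogeneity can widen the window (1).

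Heterogeneity is known to help in other settings. Positive row scaling can stabilize any matrix whose leading principal minors are positive [6]. Disorder suppresses complex eigenvalues in nonreciprocal chains [7], mistuning improves the stability of vehicle platoons [8], and unequal parameters can stabilize oscillator networks [9]. Bode-type integrals give limitations for heterogeneous platoons [10]. To our knowledge, none of these results determines the spread of rates that a given mismatch requires.

We show that, for long periods, the required spread is of order $\rho^3$, where $\rho$ is the larger width divided by the smaller. The lower bound allows arbitrary spike times and amplitudes. The matching example uses dense regular spacing and a power-law distribution of learning rates. Both results concern the eigenvalue criterion of [4].

The lower bound adapts two existing ideas. Delvaux and López [11] used total positivity to show that consecutive multipliers of certain periodic recurrences have equal modulus only on alternating half-lines. A related structure occurs for the periodic beam [12]. We prove the version needed here, and then take weighted angular averages in the manner of Carleman's method for Phragmén–Lindelöf estimates. The new step is a sum rule in which every term caused by inhomogeneity has the same sign.

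Section II collects background facts. Section III describes the model and states the two theorems. In Section IV we express stability through a transfer matrix. Section V proves the lower bound, and Section VI constructs the example.

## II. Compound Matrices, Total Positivity, and Subharmonic Functions

The compound $X^{(k)}$ of a square matrix $X$ is the matrix of its $k\times k$ minors. Compounds respect products. The spectral radius $\operatorname{spr}X^{(k)}$ is the product of the $k$ largest eigenvalue moduli of $X$.

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. Products of TN matrices are TN. A square TN matrix has real nonnegative eigenvalues, and every TN matrix is a limit of matrices whose minors are all positive [13].

A nonnegative irreducible matrix $X$ with positive diagonal is primitive. By the Perron–Frobenius theorem, $(X/\operatorname{spr}X)^\ell$ then converges to a matrix with positive entries.

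The logarithm of the spectral radius of a matrix polynomial is subharmonic (Vesentini's theorem). If $\Phi$ is subharmonic on $\mathbb C$, vanishes at $0$, and is bounded above by a multiple of $\log(2+|\zeta|)$, then
$$\Phi(\zeta)=\int\log|1-\zeta/\zeta'|\,d\nu(\zeta'), \tag{2}$$
where $\nu=\Delta\Phi/2\pi$ is a finite positive measure [14].

## III. Framework

We use the model of [4]. Presynaptic cell $i\in\{1,\dots,N\}$ fires at time $x_i$ in each period $[0,T)$ and evokes the PSP $w_i\mathcal E_i$. In each period its weight $w_i$ changes by $\alpha_i$. It changes by a further $\mathring{\mathcal L}_i(x-x_i)$ if the postsynaptic cell fires at $x$. A ring over a function denotes its periodization with period $T$.

In the linear range of the postsynaptic gain, the mean step is $d-Cw$, where $d$ is a constant vector and, up to a common positive factor,
$$C_{ij}=-\int_0^T\mathring{\mathcal L}_i(x-x_i)\,\mathring{\mathcal E}_j(x-x_j)\,dx .$$
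The covariance derived in [4] solves $C\Sigma+\Sigma C^{\mathsf T}=D$, with $D$ the step covariance. For positive definite $D$, a positive definite solution exists exactly when all eigenvalues of $C$ have positive real part. We call such a network **stable**.

Fix an integer $n\ge2$, and let
$$p_r(x)=\frac{x^{n-1}e^{-rx}}{(n-1)!}\quad(x\ge0),\qquad p_r(x)=0\quad(x<0).$$
The alpha function is the case $n=2$. We take
$$\mathcal E_i=a_i\,p_{1/\tau_E},\qquad \mathcal L_i=-\beta_i\,p_{1/\tau_L},\qquad a_i,\beta_i>0,$$
and call $m_i=a_i\beta_i$ the **rate** of synapse $i$. Put
$$\tau=\min(\tau_E,\tau_L),\qquad \rho=\max(\tau_E,\tau_L)/\tau .$$

Divide the period into $\lfloor T/\tau\rfloor$ equal half-open bins. The **load** of a bin is the sum of the rates of the synapses firing in it. The median load is the largest number that is reached or exceeded by at least half of the loads. The **contrast** is the largest load divided by the median load, and is infinite if the median is zero. It measures unequal rates and unequal spike density together.

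**Theorem 1.** *There is $c_n>0$ with the following property. For each $\rho\ge1$ there is $T_0=T_0(n,\rho)$ such that every stable network with $T/\tau\ge T_0$ has contrast at least $c_n\rho^{2n-1}$. The number of synapses, their spike times and their amplitudes are arbitrary.*

**Theorem 2.** *There is $C_n<\infty$ with the following property. Let $\rho\ge1$, and take identical PSPs, $x_i=(i-1)\delta$ and $T=N\delta$. If $\delta/\tau\le\delta_0(n,\rho)$ and $N\ge N_0(n,\rho,\delta/\tau)$, then some choice of rates with*
$$\max_i m_i\big/\min_i m_i\le C_n\rho^{2n-1}$$
*makes the network stable.*

For regular spacing with $\delta\le\tau$, the contrast is at most $2\max m_i/\min m_i$, so the two theorems match. Multiplying $\alpha_i$ and $\mathcal L_i$ by the same factor only rescales row $i$ of the equation $Cw=d$. The rates in Theorem 2 can therefore be imposed without changing the mean negative image.

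The matrix $C$ is similar to a positive multiple of $MA$, where $M=\operatorname{diag}(m_i)$ and $A$ is the matrix for unit amplitudes. Exchanging $\tau_E$ and $\tau_L$ transposes $A$ and preserves the spectrum of $MA$. After a change of time unit we may thus assume
$$\tau_E=1,\qquad q=1/\tau_L=1/\rho,\qquad A_{ij}=\int_0^T\mathring p_q(x-x_i)\,\mathring p_1(x-x_j)\,dx .$$
Throughout we write
$$b=\frac1{2n-1}.$$
From now on $c$ and $C$ denote positive constants depending only on $n$, whose values may change from line to line.

## IV. Transfer Matrix

### A. Growth exponents

Let $H$ be the $2n\times2n$ lower bidiagonal matrix with ones below the diagonal. Its first $n$ diagonal entries are $-1$ and its last $n$ are $q$. Let $Z$ have a one in position $(1,2n)$ and zeros elsewhere. For complex $s\ne0$, consider
$$y'=Hy\ \text{ between spikes},\qquad y\mapsto(1+zm_iZ)y\ \text{ at }x_i,\qquad z=\frac{(-1)^{n+1}}{s}. \tag{3}$$
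Let $Y(s)$ be the transfer matrix over one period. Then
$$-s\text{ is an eigenvalue of }MA\iff 1\text{ is an eigenvalue of }Y(s). \tag{4}$$

To see this, prescribe jumps $w_i$ in $y_1$. There is a unique periodic solution with these jumps, since $e^{TH}$ has no eigenvalue $1$. It satisfies
$$y_n(x)=\sum_jw_j\mathring p_1(x-x_j),\qquad(\partial_x-q)^ny_{2n}=y_n .$$
Hence $y_{2n}(x_i)=(-1)^n(Aw)_i$, and the jump rule in (3) becomes $sw=-MAw$.

Let $\kappa_1(s)\ge\dots\ge\kappa_{2n}(s)$ be the logarithms of the eigenvalue moduli of $Y(s)$, divided by $T$. They are continuous in $s$ and unchanged by complex conjugation. Their sum is $n(q-1)$. Put
$$S_k=\kappa_1+\dots+\kappa_k=T^{-1}\log\operatorname{spr}Y^{(k)},\qquad \Phi_k=S_k-kq .$$
For $k\le n$, the function $\Phi_k$ vanishes at $s=\infty$.

If $\sum_i m_i\le RT$, then
$$\kappa_1(s)\le q+2(R/|s|)^{1/2n},\qquad \Phi_k(s)\le2k(R/|s|)^{1/2n}. \tag{5}$$
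Indeed, in the norm $\max_jt^j|y_j|$ the flow grows at rate at most $q+t$. A jump multiplies this norm by at most $\exp(m_it^{1-2n}/|s|)$. Taking $t=(R/|s|)^{1/2n}$ gives (5).

### B. Alternating cuts

Define the half-lines $\Gamma_k=\{s\in\mathbb R:(-1)^{n-k}s\le0\}$.

**Lemma 1.** *Let $1\le k\le n$ and $\zeta=(-1)^{n-k}/s$. For $\zeta>0$, the matrix $Y^{(k)}$ is nonnegative and primitive. There is an analytic function $F_k$ on $\mathbb C\setminus\Gamma_k$, real for $\zeta>0$, with $\operatorname{Re}F_k=S_k$. Moreover,*
$$\Phi_k(s)=\int_0^\infty\log\left|1+\frac{(-1)^{n-k}\lambda}{s}\right|d\nu_k(\lambda) \tag{6}$$
*for a finite positive measure $\nu_k$.*

*Proof.* Regard a $k$-element subset of $\{1,\dots,2n\}$ as a configuration of particles. The generator of $(e^{tH})^{(k)}$ has off-diagonal entry $1$ for each move of a particle from $j$ to a vacant site $j+1$. Its other off-diagonal entries are zero. This holds for compounds of every order, so $e^{tH}$ is TN for $t\ge0$.

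The matrix $(1+zm_iZ)^{(k)}$ is the identity plus entries $(-1)^{k-1}zm_i=\zeta m_i$, one for each move from site $2n$ to a vacant site $1$. Together these cyclic moves connect all configurations. For $\zeta>0$, every factor of $Y^{(k)}$ is nonnegative with positive diagonal. Hence $Y^{(k)}$ is primitive.

We next locate the zeros of the minors of $Y^\ell$. On $[0,\ell T)$, replace the jumps in $y_1$ by free inputs $u_i$, and record the outputs $v_i=y_{2n}(x_i)$. Number the spikes in time order, and let $W$ be the matrix of the map
$$(\dots,u_2,u_1,\ y_{\rm initial})\longmapsto(y_{\rm final},\ \dots,v_2,v_1).$$
This map is composed of three kinds of operation: replacing two adjacent coordinates by their sum, duplicating a coordinate, and applying $e^{tH}$ to a consecutive block. Each is TN, so $W$ is TN.

Closing the loop means setting $u=zMv$, with the rates repeated periodically. The block $W_{vu}$ is strictly triangular, so $\det(1-zW_{vu}M)=1$. By the Schur complement formula, the minor of $Y^\ell$ with rows $P$ and columns $Q$ is
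$$\det\begin{pmatrix}W_{PQ}&zW_{Pu}M\\-W_{vQ}&1-zW_{vu}M\end{pmatrix}. \tag{7}$$
If $|P|=|Q|=k$ and $W_{PQ}$ is invertible, then (7) equals
$$\det W_{PQ}\,\det(1+\zeta BM),\qquad B=(-1)^k\left(W_{vu}-W_{vQ}W_{PQ}^{-1}W_{Pu}\right). \tag{8}$$

A minor of order $r$ of the Schur complement in (8) is a bordered minor of $W$ divided by $\det W_{PQ}$. Putting its columns in their natural order moves $r$ input columns past $k$ state columns, which gives the sign $(-1)^{kr}$. Thus $B$ is TN, and all zeros of (8) lie in $\zeta<0$.

If $W_{PQ}$ is singular, approximate $W$ in (7) by matrices with positive minors and apply Hurwitz's theorem. In either case, each entry of $(Y^{(k)})^\ell$ vanishes identically or has no zeros outside $\zeta\in(-\infty,0]$.

For large $\ell$, primitivity rules out identically zero entries. The $\ell$th roots of the entries, chosen positive for $\zeta>0$, are analytic and locally uniformly bounded on the cut plane. For $\zeta>0$ they all converge to $\operatorname{spr}Y^{(k)}$. By Vitali's theorem they have one common analytic limit. By Gelfand's formula its modulus is $\operatorname{spr}Y^{(k)}>0$ everywhere on the cut plane. Its logarithm divided by $T$ is $F_k$.

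Finally, $\Phi_k$ is subharmonic in $\zeta$, grows at most logarithmically, vanishes at $0$, and is harmonic off $(-\infty,0]$. Equation (2) gives (6). ∎

In particular, $\Phi_n\ge0$ when $\operatorname{Re}s\ge0$. If $\sum_i m_i\le RT$, then (5) gives
$$\kappa_n(s)=q+\Phi_n-\Phi_{n-1}\ge q-2n(R/|s|)^{1/2n}\qquad(\operatorname{Re}s\ge0). \tag{9}$$

## V. Arbitrary Spike Times and Rates

Throughout this section $T\ge1$ and the contrast is at most $R$. Rescale the rates so that the median load is $1$. Every load is then at most $R$, so (5) and (9) apply.

### A. Estimates on the positive axis

**Lemma 2.** *We have $\Phi_n(1)\ge c$. For every $K\ge1$ we also have $\Phi_n(KR)\le CK^{-1}\Phi_n(R)$.*

*Proof.* In (8), take $k=n$ and $P=Q=\{n+1,\dots,2n\}$, and put $X=\ell T$. Then $\det W_{PP}=e^{nqX}$. The Schur complement maps inputs to outputs for the solution whose first $n$ coordinates vanish initially and whose last $n$ vanish at $X$. Therefore
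$$B_{ij}=\int_0^Xp_q(x-x_i)\,p_1(x-x_j)\,dx .$$
Primitivity gives
$$\Phi_n(r)=\lim_{\ell\to\infty}X^{-1}\log\det(1+BM/r)\qquad(r>0). \tag{10}$$

The eigenvalues of $BM$ are nonnegative because $BM$ is TN. The bound on the loads gives $\sum_jm_jp_{1/2}(x-x_j)\le CR$, and so
$$\sum_jB_{ij}m_je^{-x_j/2}\le CR\int p_q(x-x_i)e^{-x/2}\,dx\le CR\,e^{-x_i/2}.$$
Every eigenvalue $\lambda$ thus lies in $[0,CR]$. On that interval,
$$\log\left(1+\frac{\lambda}{KR}\right)\le \frac CK\log\left(1+\frac\lambda R\right).$$
With (10), this proves the second assertion.

For the first, lower the rates in each bin whose load exceeds $1$ until the load equals $1$. Call the new diagonal matrix $M'$. The principal minors of $B$ are nonnegative, and the eigenvalues of $BM'$ lie in $[0,C]$. Hence
$$\log\det(1+BM)\ge\log\det(1+BM')\ge c\operatorname{tr}BM'.$$
Whenever $x_i\le X-1$, we have $B_{ii}\ge\int_0^1p_1^2$. At least half of the bins have new load $1$. The trace is therefore at least $cX$ for large $X$. ∎

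### B. A sum rule

Write $s=e^{t+i\varphi}$ with $0\le\varphi\le\pi$. Let $\theta_k=\varphi$ if $n-k$ is even, and $\theta_k=\pi-\varphi$ otherwise. Then $\theta_k=\pi$ on $\Gamma_k$, and $\theta_{k+1}=\pi-\theta_k$. Define
$$h_k(\varphi)=\max\{0,\ \cos[b((k-1)\pi+\theta_k)]\}\quad(1\le k\le n),\qquad h_{n+1}=0 .$$
These functions are consecutive pieces of one cosine. It first vanishes when $k=n$ and $\varphi=\pi/2$, because $b(n-\tfrac12)\pi=\pi/2$. This is where the exponent $2n-1$ arises.

As a function of $\theta_k$, the difference $d_k=h_k-h_{k+1}$ is nonincreasing and nonconstant. It vanishes at $\theta_k=\pi$. Set
$$J(t)=\sum_{k=1}^n\int_0^\pi(\kappa_k+q)\,h_k\,d\varphi=\sum_{k=1}^n\int_0^\pi(\Phi_k+2kq)\,d_k\,d\varphi, \tag{11}$$
and
$$\Phi_k^+(r)=\int\log(1+\lambda/r)\,d\nu_k(\lambda).$$
Note that $\Phi_n^+(r)=\Phi_n(r)$.

**Lemma 3.** *For all $r>0$,*
$$c\Bigl(q+\sum_{k=1}^n\Phi_k^+(r)\Bigr)\le J(\log r)\le C\Bigl(q+\sum_{k=1}^n\Phi_k^+(r)\Bigr). \tag{12}$$
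*If $s_k$ is the point of $\Gamma_k$ with modulus $e^t$, then*
$$J''-b^2J=-b\,[\kappa_n(ie^t)+q]-b\sum_{k=1}^{n-1}\sin(kb\pi)\,[\kappa_k(s_k)-\kappa_{k+1}(s_k)]. \tag{13}$$

*Proof.* For $y>0$, the function $\log|1+ye^{i\theta}|$ decreases strictly on $(0,\pi)$ and has mean $\max(0,\log y)$. Chebyshev's integral inequality shows that
$$\int_0^\pi\log|1+ye^{i\theta_k}|\,d_k\,d\theta_k>0 .$$
This integral is continuous in $y$. It is asymptotic to a positive multiple of $y$ at $0$, and to a positive multiple of $\log y$ at infinity. It is therefore comparable to $\log(1+y)$. Substituting (6) into (11) gives (12).

Now extend $h_k$ and $d_k$ evenly and $2\pi$-periodically in $\varphi$. The distribution $(\partial_t^2+\partial_\varphi^2)\Phi_k$ is a measure carried by $\Gamma_k$, where $d_k=0$. Testing it against $d_k$ gives
$$J''=-\frac12\sum_k\oint(\Phi_k+2kq)\,d_k''=-\frac12\sum_k\oint(\kappa_k+q)\,h_k'' .$$
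The testing is justified by mollifying $d_k$, since $\Phi_k$ is continuous, $d_k$ is Lipschitz, and $d_k''$ is a finite measure.

The measure $h_k''+b^2h_k$ consists of the jumps in $h_k'$. For $k<n$, the function $h_k$ contributes mass $2b\sin(kb\pi)$ in the direction of $\Gamma_k$, and $h_{k+1}$ contributes the opposite mass there. In addition, $h_n$ contributes mass $b$ at each of $\varphi=\pm\pi/2$. There are no other jumps, and (13) follows. Its right side is continuous, so $J$ is twice continuously differentiable. ∎

Each bracket in the sum in (13) is nonnegative, simply because the exponents are ordered. This lets us discard the details of the network.

**Lemma 4.** *There are $c_0>0$ and $R_0\ge1$, depending only on $n$, with the following property. If $R\ge R_0$ and $q<c_0R^{-b}$, then $\kappa_n(i\omega)<-q$ for some $\omega\ge1$.*

*Proof.* Suppose $\kappa_n(i\omega)\ge-q$ for all $\omega\ge1$. By (13), the function $e^{-bt}(J'+bJ)$ is nonincreasing for $t\ge0$. If it were ever negative there, $J$ would eventually be negative, contrary to (12). Hence
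$$e^{bt}J(t)\text{ is nondecreasing for }t\ge0. \tag{14}$$

We next compare $\Phi_k^+$ with $\Phi_n$. For $\omega\ge1$, all the numbers $\kappa_j(i\omega)+q$ with $j\le n$ are nonnegative. This gives $\Phi_k(i\omega)\le\Phi_n(i\omega)+2nq$. For $\omega<1$ we use (5). The Poisson formula, applied under the integral in (6), reads
$$\Phi_k^+(r)=\frac2\pi\int_0^\infty\frac{r}{r^2+\omega^2}\,\Phi_k(i\omega)\,d\omega .$$
It follows that $\Phi_k^+(r)\le\Phi_n(r)+2nq+CR^{1/2n}/r$. Put $\varepsilon=q+R^{-3/4}$. By (12),
$$J(\log r)\le C\,(\varepsilon+\Phi_n(r))\qquad(r\ge R). \tag{15}$$

Combining (12), (14), (15) and Lemma 2, we get for every $K\ge1$
$$\Phi_n(R)\le CK^bJ(\log KR)\le CK^b\varepsilon+CK^{b-1}\Phi_n(R).$$
Since $b<1$, a choice of $K$ depending only on $n$ makes the last coefficient at most $1/2$. Thus $\Phi_n(R)\le C\varepsilon$. Using the same four results once more,
$$c\le\Phi_n(1)\le CJ(0)\le CR^bJ(\log R)\le C\left(qR^b+R^{b-3/4}\right).$$
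As $b\le1/3$, this forces $qR^b\ge c_0$ for $R\ge R_0$, with suitable $c_0$ and $R_0$. ∎

### C. Instability for long periods

We now prove Theorem 1. Put $R=(c_0\rho/2)^{2n-1}$ and $c_n=(c_0/2)^{2n-1}/R_0$. If $R<R_0$ there is nothing to prove, because every contrast is at least $1$.

Otherwise, suppose that for this $\rho$ there is a sequence of stable networks with contrast at most $R$ and $T\to\infty$. Lemma 4 supplies $\omega_T\ge1$ with $\kappa_n(i\omega_T)<-q$. By (9), there is an $\omega_*$, the same for all these networks, such that $\kappa_n(i\omega)\ge q/2$ for $\omega\ge\omega_*$. Hence $\omega_T\in[1,\omega_*]$.

The function $f_T=F_n-F_{n-1}$ is analytic in the upper half-plane, with real part $\kappa_n$. We claim that, after an imaginary constant is added to $f_T$, the function $e^{Tf_T(s)}$ is an eigenvalue of $Y(s)$ throughout the half-plane.

To see this, take a disc on which the eigenvalues have analytic branches. Finitely many closed sets, on each of which one branch has modulus $|e^{Tf_T}|$, cover the disc. One of them has interior. There the quotient of that branch by $e^{Tf_T}$ is a constant of modulus one. The identity theorem extends the characteristic equation to the half-plane, proving the claim. By adding a multiple of $2\pi i/T$ we may also arrange $|\operatorname{Im}f_T(i)|\le2\pi/T$.

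The real parts of the $f_T$ are locally uniformly bounded, by (5) and $\sum_j\kappa_j=n(q-1)$. A subsequence therefore converges locally uniformly to an analytic function $f$. Its real part is at most $-q$ at one point of the positive imaginary axis, and at least $q/2$ at another. So $f$ is nonconstant, and $\operatorname{Re}f$ takes both signs in the open first quadrant. It vanishes at some point $s_0$ of that quadrant.

Choose integers $j_T$ with $2\pi ij_T/T\to f(s_0)$. By Hurwitz's theorem there are points $s_T\to s_0$ with $f_T(s_T)=2\pi ij_T/T$. Then $Y(s_T)$ has eigenvalue $1$. By (4), $MA$ has the eigenvalue $-s_T$, whose real part is eventually negative. This contradicts stability and proves Theorem 1. ∎

## VI. Example

A stretch of synapses with a common rate amplifies disturbances in one range of frequencies and attenuates those at lower frequencies. We choose the rates so that these effects nearly cancel at every frequency, which will prove Theorem 2.

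### A. Dense spacing limit

For spacing $\delta$ and rate $\delta m$, the transfer matrix over one spacing is $Y_\delta(s/m)$, where
$$Y_\delta(s)=e^{\delta H}(1+\delta zZ)=1+\delta(H+zZ)+O(\delta^2).$$
Write $\kappa_j^\delta$, $S_k^\delta$ and $F_k^\delta$ for the quantities of Section IV associated with $Y_\delta$, with period $\delta$. As $\delta\to0$, the $\kappa_j^\delta$ converge locally uniformly in $s\ne0$ to the ordered real parts $\kappa_j^0$ of the roots of
$$(\kappa+1)^n(q-\kappa)^n=-1/s .$$
With $\sigma=(1+q)/2\in[\frac12,1]$, these roots are
$$\kappa=q-\sigma\pm\sqrt{\sigma^2-\xi},\qquad\xi^n=-1/s,$$
where we use the principal square root.

Suppose $\operatorname{Re}s\ge0$. Then $|\arg\xi|\ge\pi/2n$. The identity $2(\operatorname{Re}\sqrt v)^2=|v|+\operatorname{Re}v$ shows that $\operatorname{Re}\sqrt{\sigma^2-\xi}$ is positive, and that it increases with $|\arg\xi|$ at fixed $|\xi|$. Since $q\le\sigma$, we obtain
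$$\kappa_{n+1}^0(s)<0,\qquad\kappa_n^0(s)\ge q-g(1/|s|), \tag{16}$$
where
$$g(y)=\sigma-\operatorname{Re}\sqrt{\sigma^2-e^{i\pi/2n}y^{1/n}} .$$
For $n=2$, the maximum of $g$ is $\sigma(1-1/\sqrt2)$. The condition $q>\max g$ then recovers the homogeneous window (1).

We need three properties of $g$. First, uniformly in $\sigma$,
$$|g(y)|\le C\min(y^{1/n},y^{1/2n}),\qquad g(y)\le1-cy^{1/2n}. \tag{17}$$
The first inequality follows from $\sigma-\sqrt{\sigma^2-\xi}=\xi/(\sigma+\sqrt{\sigma^2-\xi})$. The second follows from $\operatorname{Re}\sqrt{\sigma^2-\xi}\ge\operatorname{Re}\sqrt{-\xi}$.

Second, $g$ changes sign exactly once, from positive to negative. Along the ray $v=\sigma^2-e^{i\pi/2n}x$, the function $|v|+\operatorname{Re}v$ is convex in $x\ge0$. It starts at $2\sigma^2$ with negative slope and tends to infinity, which gives the assertion.

Third,
$$\int_0^\infty g(y)\,y^{-1-b}\,dy=0. \tag{18}$$
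To verify this, substitute $y=x^n$ and put $\vartheta=\pi-\pi/2n$. Because $\frac12<nb<1$, we may rotate the contour to obtain
$$\int_0^\infty\frac{\sigma-\sqrt{\sigma^2+e^{-i\vartheta}x}}{x^{1+nb}}\,dx=e^{-i\vartheta nb}\int_0^\infty\frac{\sigma-\sqrt{\sigma^2+x}}{x^{1+nb}}\,dx .$$
The right side is purely imaginary, since $\vartheta nb=\pi/2$.

The second and third properties together give
$$\int_1^\infty g(my)\,m^{-1-b}\,dm\le0\qquad\text{for every }y>0. \tag{19}$$

### B. Distribution of rates

For $R\ge2$, let $\mu_0$ have density $m^{-1-b}$ on $[1,R]$, together with an atom of mass $KR^{-b}$ at $R$. By (19), (17) and $b>1/2n$,
$$\begin{aligned}\int g(my)\,d\mu_0(m)&\le KR^{-b}g(Ry)-\int_R^\infty g(my)\,m^{-1-b}\,dm\\&\le R^{-b}\left[K-(cK-C)(Ry)^{1/2n}\right].\end{aligned}$$
Choose $K$, depending only on $n$, so that $cK\ge C$. The total mass of $\mu_0$ is bounded below by a positive constant. Its normalization $\mu$ therefore satisfies $\int g(my)\,d\mu\le C_1R^{-b}$ for all $y>0$, with $C_1$ depending only on $n$.

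Now take
$$R=\max\{2,\ (2C_1\rho)^{2n-1}\}.$$
By (16), for all $s\ne0$ with $\operatorname{Re}s\ge0$,
$$\int\kappa_n^0(s/m)\,d\mu(m)\ge\frac q2,\qquad\int\kappa_{n+1}^0(s/m)\,d\mu(m)<0. \tag{20}$$

### C. Finite spacing

We use rates $M=\delta M'$, with the entries of $M'$ in $[1,R]$. We must exclude eigenvalues $-s$ of $MA$ with $\operatorname{Re}s\ge0$.

*Small and large $s$.* The matrix $\delta A$ is circulant. By Poisson summation, its eigenvalues are
$$\sum_{j\in\mathbb Z}\hat a(k+2\pi j/\delta),\qquad\hat a(k)=(1+ik)^{-n}(q-ik)^{-n},$$
for wavenumbers $k\in(2\pi/T)\mathbb Z$ with $|k|\le\pi/\delta$. They are bounded independently of $N$ and of $\delta\le1$. This excludes $|s|>s_+$ for some $s_+=s_+(n,\rho)$.

Since $k^{2n}\hat a(k)\to1$, there is $k_0$ such that $|\arg\hat a(k)|\le\pi/4$ for $|k|\ge k_0$. Eigenvalues with $|k|\ge k_0$ are then nonzero and lie in this sector. For small $\delta$, those with $|k|<k_0$ have modulus at least some $a_0=a_0(n,\rho)>0$. In particular, $A$ is invertible.

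Suppose $(s+MA)w=0$, and normalize $w$ so that $v=\delta Aw$ is a unit vector. Then
$$s\,v^*(\delta A)^{-1}v+v^*M'v=0 .$$
Expanding $v$ in Fourier modes gives $v^*(\delta A)^{-1}v=\chi+\chi'$, where $\chi$ lies in the sector $|\arg|\le\pi/4$ and $|\chi'|\le1/a_0$. Thus $s\chi$ lies in the sector $|\arg|\le3\pi/4$. Since $v^*M'v\ge1$,
$$|s|/a_0\ge|s\chi+v^*M'v|\ge1/\sqrt2 .$$
It remains to treat the compact set
$$\Omega=\{s:\operatorname{Re}s\ge0,\ a_0/\sqrt2\le|s|\le s_+\},$$
which does not depend on $\delta$, $N$ or the choice of $M'$.

*Intermediate $s$.* Approximate $\mu$ by a probability measure with finitely many atoms $r_1,\dots,r_L\in[1,R]$, of masses $\pi_1,\dots,\pi_L>0$. By (20) and compactness, we can choose this approximation and $\delta_0$ so that, for $\delta\le\delta_0$ and $s\in\Omega$,
$$\sum_l\pi_l\,\kappa_n^\delta(s/r_l)>0>\sum_l\pi_l\,\kappa_{n+1}^\delta(s/r_l). \tag{21}$$

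Fix such a $\delta$. Split the synapses into $L$ consecutive blocks of sizes $N_l$, with $N_l/N\to\pi_l$ as $N\to\infty$. Give block $l$ the rate $\delta r_l$. Then
$$Y(s)=Y_\delta(s/r_L)^{N_L}\cdots Y_\delta(s/r_1)^{N_1}.$$
Put $\bar S_k(s)=\sum_l\pi_lS_k^\delta(s/r_l)$. Gelfand's formula holds uniformly for a compact family of matrices. Applying it to the compounds of the factors gives
$$S_{n\pm1}\le\bar S_{n\pm1}+o(1)\quad\text{uniformly on }\Omega. \tag{22}$$

For $S_n$ we need convergence from both sides. When $s>0$, each $Y_\delta(s/r_l)^{(n)}$ is primitive by Lemma 1, so its normalized powers converge to a positive matrix. It follows that $S_n\to\bar S_n$ on the positive axis. The functions $e^{F_n}$ are analytic off the negative axis and are locally uniformly bounded by (5). By Vitali's theorem they converge locally uniformly to $\exp\sum_l\pi_lF_n^\delta(s/r_l)$. Hence $S_n\to\bar S_n$ uniformly on $\Omega$.

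With (21) and (22), this shows that for all large $N$,
$$\kappa_n=S_n-S_{n-1}>0>S_{n+1}-S_n=\kappa_{n+1}\quad\text{on }\Omega .$$
So $Y(s)$ has no eigenvalue of modulus one for $s\in\Omega$. By (4), the network is stable. Its rates differ by a factor of at most $R\le C_n\rho^{2n-1}$, which proves Theorem 2. ∎

## VII. Summary

The stability window (1) depends on the assumption that the synapses are identical. With dense spacing and a long period, unequal learning rates stabilize alpha-function STDP at every ratio of widths, and leave the mean negative image unchanged. A spread $R$ of rates suffices for ratios up to a constant times $R^{1/3}$. The rates approximate the power law $m^{-4/3}$, with an extra group of synapses at the largest rate.

The sum rule (13) shows that the exponent cannot be improved. For long periods, no arrangement of spike times and amplitudes with contrast at most $R$ is stable beyond a constant times $R^{1/3}$. For gamma kernels of order $n$, the corresponding limit is of order $R^{1/(2n-1)}$.

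These results concern the eigenvalue criterion of [4]. We do not claim that the walk with a saturating gain has a stationary distribution, and we do not bound the covariance in the example. We have not optimized the constants or estimated $T_0$, $\delta_0$ and $N_0$.
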